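\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
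\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\boldeta}{\boldsymbol{\eta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dgd}{d_{\mathrm{gd}}}
\newcommand{\done}{d_{\mathrm{one}}}

\title{Sharp generalization error of the mean iterate of random reshuffling, and its advantage over full-batch gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
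We determine the generalization error of one epoch of mini-batch gradient descent for least squares regression, when the iterate is averaged over the order of the mini-batches. Let $\lambda_i$ be the eigenvalues of the feature covariance and $t$ the sum of the step sizes. Under a fourth moment condition, in any dimension and for any batch size, the mean iterate tracks gradient descent run with the \emph{population} covariance as long as $t\lambda_1$ and $\sum_i \min\{1, t^2\lambda_i^2\}$ are a small fraction of the sample size $n$. Full-batch gradient descent can stall much earlier, when $\sum_i \min\{1, t\lambda_i\}$ reaches order $n$. For Gaussian features, we deduce that the mean iterate competes with the best vector in the span of a subsample. Without label noise, this makes it optimal on every instance among estimators that do not know the eigenbasis, up to constant factors in the sample size and the risk and an additive term of order $\lambda_1\norm{\bbeta_*}_2^2/n$. On some problems its risk is $O(\log^4 n/n)$, whereas full-batch gradient descent, ridge regression, sampling with replacement and averaged one-pass SGD asymptotically do no better than the zero vector. We also give a closed formula for the risk in the proportional regime, for every number of mini-batches.
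\end{abstract}

\section{Introduction}

When a model has more parameters than there are data points, the training algorithm determines which predictor is learned. One choice that enters the algorithm is how the mini-batches are sampled. The usual choice in practice is \emph{random reshuffling}, in which an epoch visits every mini-batch once, in a random order. Its effect on the speed of optimization has been studied in depth. Much less is known about its effect on the test error.

A standard way to isolate the systematic part of this effect is to study the \emph{mean iterate}, obtained by averaging over the order of the mini-batches~\cite{SDBD21}. For least squares regression, Lok, Sonthalia and Rebrova~\cite{LSR24} showed that the mean iterate evolves like full-batch gradient descent, with the sample covariance $\bW$ replaced by a non-commutative polynomial $\bZ$ in the mini-batch covariances. The two matrices agree to leading order in the step size. These authors suggested that the difference might lower the early stopped risk. They also asked how the batch size and learning rate should be chosen for generalization, and whether analytical expressions can be found when the dimension is proportional to the sample size.

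In this paper, we answer these questions for the risk after the first epoch. We find that the higher-order terms in $\bZ$ can decide whether anything is learned at all. In high dimensions, the many directions of small variance act on full-batch gradient descent as a ridge penalty, which longer training does not remove. Sampling without replacement cancels this penalty, and averaging over the order removes the instability of an individual pass. The resulting estimator reaches a limit that applies to every method whose output is a linear combination of the samples.

\paragraph{Contributions.}
Let $\lambda_1 \geq \dots \geq \lambda_p$ be the eigenvalues of the feature covariance, and let $t = B\alpha$ for $B$ mini-batches and step size $\alpha$. Our results are expressed through three effective dimensions:
\begin{equation} \label{eq:dims}
    d(t) := \sum_{i} \min\{1, t^2\lambda_i^2\}, \quad
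    \dgd(t) := \sum_{i} \min\{1, t\lambda_i\}, \quad
    \done(t) := \sum_{i} \min\{t\lambda_i, t^2\lambda_i^2\}.
\end{equation}
They govern the mean iterate, full-batch gradient descent, and a pass in one fixed order, respectively. The first is the smallest, and it can be far smaller than both of the others.
\begin{itemize}[leftmargin=*]
    \item \textbf{Sharp, dimension-free risk.}
    If $d(t) + t\lambda_1$ is a small fraction of $n$, then the risk of the mean iterate equals that of gradient descent with the population covariance, up to an explicit remainder (Theorem~\ref{thm:main}). The ratio of the two risks typically tends to one (Corollary~\ref{cor:ratio}). The features only need bounded kurtosis, and the trace of their covariance is unrestricted.

    \item \textbf{Optimality.}
    For Gaussian and elliptical features, a step size determined by the eigenvalues makes the mean iterate as good as the best vector in the span of $m$ samples, up to a variance of order $\sigma^2 m/n$ and an additive term (Theorem~\ref{thm:opt}). Here $m$ can be a constant fraction of $n$, and the best vector is chosen with knowledge of the true parameter.

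    \item \textbf{Comparison with other sampling schemes.}
    Full-batch gradient descent and sampling with replacement stall when $\dgd(t)$ reaches order $n$ (Proposition~\ref{prop:gd}), and a single order incurs a variance of order $\sigma^2\done(t)/n$ (Proposition~\ref{prop:one}). We construct a problem on which all of them fail, while the mean iterate has nearly parametric risk (Theorem~\ref{thm:sep}).

    \item \textbf{A closed formula.}
    For Gaussian features, we compute the risk up to an error $O(1/n)$, uniformly in $B$ (Theorem~\ref{thm:formula}). This covers the proportional regime with any aspect ratio.
\end{itemize}

\subsection{Related works}

\paragraph{Sampling without replacement.}
Most of the theory of random reshuffling concerns rates of convergence; see~\cite{GOP21, MKR20} and the recent works~\cite{Liu26, DABR26}. Its implicit regularization has been studied through expansions in the step size~\cite{SDBD21, Ben23}, and Roberts~\cite{Rob21} related the leading correction to the generalization gap. The formulas of~\cite{LSR24} hold for every step size, but are stated in terms of the random matrix $\bZ$. That paper analyzes $\bZ$ in fixed dimension, and numerically for two mini-batches in the proportional regime. We control all orders of the expansion and obtain deterministic expressions for the risk.

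\paragraph{Risk bounds for linear models.}
The regularization induced by directions of small variance is central to benign overfitting~\cite{BLLT20, TB23}, and we borrow from these works the division of the spectrum into a head and a tail. Sharp bounds for one-pass SGD~\cite{ZWBGK23} assume a step size for which $t\sum_i\lambda_i$ is at most of order $n$. The closest comparison is that of Wu et al.~\cite{WBLKY25}, who show that gradient descent dominates ridge regression and is incomparable with one-pass SGD. With nonnegative penalties, the effective time horizon in these bounds satisfies $\dgd(t) = O(n)$; ours extends to $d(t) \asymp n$. A negative ridge penalty can also offset the induced regularization~\cite{KLS20, TB23}. That approach relies on the Gram matrix of the tail being close to a multiple of the identity, which bounded kurtosis does not imply.

\paragraph{U-statistics.}
After one epoch the mean iterate is a U-statistic in the mini-batches, and our proof starts from its orthogonal decomposition, which goes back to Hoeffding~\cite{Hoe48}. Products over distinct samples were used by Kong and Valiant~\cite{KV18} to estimate polynomials in an unknown covariance. Chang and Kuchibhotla~\cite{CK26} use U-statistics of logarithmic order, computed with random permutations, to estimate scalar functionals under fourth moment conditions when $p\log^2 n = o(n)$. Here the target is the whole predictor, the order can be as large as $n$, and $p$ is arbitrary. Our tools for this are classical facts about polynomials in complex Gaussian variables~\cite{Bar61, Jan97}.

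\paragraph{The span of the data.}
The limitations of estimators that are rotation invariant, or confined to the span of the samples, are well known~\cite{Ng04, WV05}. Expected projections onto such spans are studied in~\cite{DLLM20}; we give a short proof of the one-sided bound that we need. Nystr\"om methods~\cite{RCR15} regularize by explicitly restricting to the span of a subsample. Theorem~\ref{thm:opt} shows that random reshuffling achieves the same tradeoff implicitly.

\section{Model} \label{sec:model}

We work in the model of~\cite{LSR24}. The data $(\bx_i, y_i) \in \mathbb{R}^p \times \mathbb{R}$, $i \leq n$, are i.i.d., with $y_i = \bx_i^{\tran}\bbeta_* + \eta_i$, $\E[\eta_i \mid \bx_i] = 0$ and $\E[\eta_i^2 \mid \bx_i] = \sigma^2$. In matrix form, $\by = \bX\bbeta_* + \boldeta$, and $\bW := \frac1n \bX^{\tran}\bX$. Without loss of generality, $\Sigma := \E[\bx_i\bx_i^{\tran}] = \operatorname{diag}(\lambda_1, \dots, \lambda_p)$ with $\lambda_1 \geq \dots \geq \lambda_p > 0$. We assume throughout that the kurtosis is bounded by some $K \geq 1$:
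\begin{equation} \label{eq:kurt}
    \E(\bv^{\tran}\bx_i)^4 \leq K (\bv^{\tran}\Sigma\bv)^2 \quad \text{for all } \bv \in \mathbb{R}^p.
\end{equation}
We call the features \emph{elliptical} if $\bx_i = \varsigma_i\Sigma^{1/2}\bz_i$, where $\bz_i$ is standard Gaussian and $\varsigma_i > 0$ is independent of $\bz_i$ with $\E\varsigma_i^2 = 1$. In this case we can take $K = 3\E\varsigma_i^4$. Gaussian features correspond to $\varsigma_i = 1$.

Let $B$ divide $n$, and split the data into fixed mini-batches $(\bX_b, \by_b)$ of size $n/B$. Write $\bW_b := \frac Bn \bX_b^{\tran}\bX_b$ and $\bxi_b := \frac Bn \bX_b^{\tran}\boldeta_b$. Given a uniformly random permutation $\tau \in S_B$, one epoch started from $\bbeta^{(0)} = \mathbf{0}$ consists of the steps
\begin{equation} \label{eq:iter}
    \bbeta^{(j)} = \bbeta^{(j-1)} - \frac{B\alpha}{n}\bX_{\tau(j)}^{\tran}\big(\bX_{\tau(j)}\bbeta^{(j-1)} - \by_{\tau(j)}\big), \quad j = 1, \dots, B.
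\end{equation}
The \emph{mean iterate} is $\bar{\bbeta} := \E_\tau[\bbeta^{(B)}]$, which is a function of the data. We always assume that
\[
    0 < \alpha \leq 1/\lambda_1, \qquad \text{and we write} \quad t := B\alpha, \quad r(z) := (1 - \alpha z)^B.
\]
The \emph{generalization error}, or risk, of an estimator is $R(\widehat{\bbeta}) := \E\norm{\widehat{\bbeta} - \bbeta_*}_\Sigma^2$, where $\norm{\bv}_\Sigma^2 = \bv^{\tran}\Sigma\bv$. The expectation is over the data and any further randomness in the estimator. We will also use the squared bias of population ridge regression with penalty $1/t$,
\[
    \cE(t) := \sum_i \frac{\lambda_i\beta_{*,i}^2}{(1 + t\lambda_i)^2} \leq \min\Big\{ \norm{\bbeta_*}_\Sigma^2, \frac{\norm{\bbeta_*}_2^2}{4t} \Big\}.
\]
The letters $c$ and $C$ denote positive absolute constants. The value of $c$ is fixed throughout, while $C$ may change from line to line.

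\paragraph{Outline.}
Section~\ref{sec:risk} states the main theorem and Section~\ref{sec:opt} the optimality result. Section~\ref{sec:compare} compares the sampling schemes, and Section~\ref{sec:formula} gives the closed formula. All proofs are in the appendices.

\section{Analysis of the mean iterate}

Every term in the expansion of $\bar{\bbeta}$ is a product over \emph{distinct} mini-batches. By independence, $\E\bar{\bbeta} = (\bI - r(\Sigma))\bbeta_*$, which is the result of $B$ gradient steps on the population loss. Full-batch gradient descent involves powers of $\bW$ instead, in which a sample can meet itself. For Gaussian features,
\[
    \E\bW^2 = \Big(1 + \frac1n\Big)\Sigma^2 + \frac{\Tr\Sigma}{n}\Sigma,
    \qquad \text{whereas} \qquad
    \E[\bW_1\bW_2] = \Sigma^2.
\]
The trace term is the source of the induced ridge penalty. The difficulty lies in showing that its removal does not come at the price of a large variance. The factors $\bI - \alpha\bW_b$ need not be contractions, and the risk of an individual run can grow exponentially during the epoch.

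\subsection{Generalization error} \label{sec:risk}

We compare $\bar{\bbeta}$ with the idealized iterate obtained by replacing $\bW$ with $\Sigma$ in the error recursion of full-batch gradient descent:
\[
    \bbeta^\circ := (\bI - r(\Sigma))\Big(\bbeta_* + \frac1n\Sigma^{-1}\bX^{\tran}\boldeta\Big).
\]
Its risk is that of early stopping in a sequence model,
\begin{equation} \label{eq:oracle}
    R^\circ := R(\bbeta^\circ) = \sum_i \lambda_i\beta_{*,i}^2\, r(\lambda_i)^2 + \frac{\sigma^2}{n}\sum_i \big(1 - r(\lambda_i)\big)^2.
\end{equation}
Since $(1 - t\lambda_i)_+ \leq r(\lambda_i) \leq e^{-t\lambda_i}$, we have
\begin{equation} \label{eq:oracle_bounds}
    \frac{\sigma^2 d(t)}{3n} \leq R^\circ \leq \cE(t) + \frac{\sigma^2 d(t)}{n}.
\end{equation}

\begin{theorem} \label{thm:main}
We always have $R(\bar{\bbeta}) = R^\circ + \E\norm{\bar{\bbeta} - \bbeta^\circ}_\Sigma^2$. Moreover, there are absolute constants $c, C > 0$ such that if
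\begin{equation} \label{eq:cond}
    K\big(d(t) + t\lambda_1\big) \leq cn,
\end{equation}
then
\begin{equation} \label{eq:main}
    \E\norm{\bar{\bbeta} - \bbeta^\circ}_\Sigma^2 \leq C\,\frac{K d(t)}{n}\left(\cE(t) + \frac{\sigma^2 d(t)}{n}\right).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It rests on an exact identity: each level of the Hoeffding decomposition of $\bar{\bbeta}$ has, up to an explicit weight, the same second moment as the corresponding term for gradient descent with a \emph{complex Gaussian} perturbation of $\Sigma$. This is why four moments suffice.

\begin{corollary} \label{cor:ratio}
Consider a sequence of problems with $n \to \infty$, in which $K$ and $\sigma > 0$ are fixed, $\norm{\bbeta_*}_\Sigma$ is bounded, $\alpha\lambda_1 \leq 1/2$ and $t\lambda_1 = o(n)$. Then $R(\bar{\bbeta}) \to 0$ if and only if $R^\circ \to 0$, and in that case $R(\bar{\bbeta})/R^\circ \to 1$.
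\end{corollary}

Thus the batch size and the step size matter only through $r(\lambda) = (1 - t\lambda/B)^B \approx e^{-t\lambda}$, and they should be chosen to minimize~\eqref{eq:oracle}. In this sense the linear scaling rule holds for the mean iterate down to batch size one. However, the dynamics that it preserves are those of $\Sigma$, which can be very different from those of $\bW$.

\begin{remark}[On the assumptions]
Neither term in~\eqref{eq:cond} is an artifact. If $d(t)$ is at least of order $n$, then $R(\bar{\bbeta})$ is at least of order $\sigma^2$, by~\eqref{eq:oracle_bounds}. If $p = 1$, $\sigma = 0$ and the kurtosis equals $K$, then
\[
    R(\bar{\bbeta}) = \norm{\bbeta_*}_\Sigma^2\big[(1 - \alpha\lambda_1)^2 + (K-1)\alpha t\lambda_1^2/n\big]^B,
\]
and the bracket exceeds one when $(K-1)t\lambda_1 > 2n$.
\end{remark}

\subsection{Optimality} \label{sec:opt}

A gradient method started from zero outputs a linear combination of the samples, whatever its sampling scheme, step sizes, momentum or number of epochs. With $m$ samples, its risk is therefore at least
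\[
    \cA(m) := \E\min\big\{\norm{\bv - \bbeta_*}_\Sigma^2 : \bv \in \operatorname{span}(\bx_1, \dots, \bx_m)\big\}.
\]
The minimizer depends on both $\bbeta_*$ and $\Sigma$. Nevertheless, the mean iterate competes with it on every instance.

\begin{theorem} \label{thm:opt}
Suppose that the features are elliptical, and let $m \geq 1$ satisfy $K(2m+2) \leq cn/2$. Put $T := \min\{B, cn/(2K)\}/\lambda_1$. Let $t$ be the largest number in $(0, T]$ with $d(t) \leq 2m+2$, and let $\alpha = t/B$.
\begin{enumerate}[(i)]
    \item For every $\bbeta_*$ and $\sigma$,
    \[
        R(\bar{\bbeta}) \leq \Big(1 + \frac{CKm}{n}\Big)\left(\max\Big\{\cA(m), \frac{\norm{\bbeta_*}_2^2}{4T}\Big\} + \frac{(2m+2)\sigma^2}{n}\right).
    \]
    \item For every estimator that uses $m$ samples, there is an orthogonal matrix $\bO$ such that its risk is at least $\cA(m)$ on the problem with features $\bO\bx_i$ and parameter $\bO\bbeta_*$.
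\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:opt}; part (ii) is the classical invariance argument. The risk of $\bar{\bbeta}$ is the same for all rotations of a problem. Taking Gaussian features, $B = n$, $\sigma = 0$ and $m = \lfloor c'n \rfloor$ for a small absolute constant $c'$, we obtain for large $n$ that
\[
    R(\bar{\bbeta}) \leq 2\cA(\lfloor c'n \rfloor) + C\lambda_1\norm{\bbeta_*}_2^2/n.
\]
Up to the factor two and the last term, the mean iterate is thus as good as \emph{any} estimator that has $c'n$ samples and does not know the eigenbasis. This holds even if that estimator is designed for the given eigenvalues and the given coefficients of $\bbeta_*$.

\subsection{Comparison with full-batch, sampling with replacement, and a single order} \label{sec:compare}

By a \emph{bounded spectral estimator} we mean $\widehat{\bbeta} = \frac1n\varphi(\bW)\bW^\dagger\bX^{\tran}\by$, where $\varphi(0) = 0$ and $0 \leq \varphi \leq 2$ on the spectrum of $\bW$. The function $\varphi$ may depend on $\Sigma$, $\bbeta_*$, $\sigma$ and the Gram matrix $\bX\bX^{\tran}$. This class contains full-batch gradient descent with any step sizes in $[0, 2/\norm{\bW}]$ and any stopping time, ridge regression with a nonnegative penalty, and the minimum-norm solution.

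\begin{proposition} \label{prop:gd}
Suppose that the features are elliptical, and let $s > 0$ satisfy $\dgd(s) \geq 2n+2$. Then every bounded spectral estimator satisfies
\[
    R(\widehat{\bbeta}) \geq \sum_i \lambda_i\beta_{*,i}^2\,(1 - 2s\lambda_i)_+^2.
\]
The same bound holds after any number of steps with mini-batches sampled with replacement, if the step size is at most $2/\norm{\bW}$.
\end{proposition}

Next we consider the iterate $\bbeta^{(B)}$ for a single order, which is one-pass SGD. The following is a finite-horizon form of the usual second moment recursion (see~\cite{ZWBGK23}), which we record for comparison.

\begin{proposition} \label{prop:one}
We have $R(\bbeta^{(B)}) \geq \norm{r(\Sigma)\bbeta_*}_\Sigma^2 + \frac25\sigma^2\done(t)/n$. If $K\done(t) \leq n/2$, then
\[
    R(\bbeta^{(B)}) \leq \norm{r(\Sigma)\bbeta_*}_\Sigma^2 + 2\big(\sigma^2 + K\norm{\bbeta_*}_\Sigma^2\big)\frac{\done(t)}{n}.
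\]
\end{proposition}

\begin{example}[Slowly decaying spectra]
Take Gaussian features with $\lambda_i = i^{-a}$ for a fixed $a \in (1/2, 1)$, and let $\sigma = 1$ and $\norm{\bbeta_*}_2 \leq 1$. For $t \geq 1$, both $d(t)$ and $\done(t)$ are $O(t^{1/a})$, uniformly in $p$. With $B = n$ and $t = n^{a/(a+1)}$, the mean iterate has risk $O(n^{-a/(a+1)})$ in every dimension, and so does a single run. On the other hand, if $p^{1-a}/n \to \infty$, then Proposition~\ref{prop:gd} applies with $s = (2n+2)/\Tr\Sigma \to 0$. Full-batch gradient descent and sampling with replacement then have risk at least $(1 - o(1))\norm{\bbeta_*}_\Sigma^2$ at all times.
\end{example}

In this example, it is enough to sample without replacement. In general, the average over orders is needed as well, and averaging the iterates along one pass is no substitute for it.

\begin{theorem} \label{thm:sep}
There is a sequence of problems with Gaussian features and $\sigma = \norm{\bbeta_*}_\Sigma = \lambda_1 = 1$ for which the following hold as $n \to \infty$.
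\begin{enumerate}[(i)]
    \item With $B = n$ and a suitable step size, $R(\bar{\bbeta}) = O(\log^4 n/n)$.
    \item Every estimator covered by Proposition~\ref{prop:gd} has risk at least $1 - o(1)$.
    \item Uniformly over $B$, $\alpha \leq 1$ and deterministic weights $\pi_j \geq 0$ that sum to one, the estimator $\sum_{j=0}^B \pi_j\bbeta^{(j)}$ has risk at least $1 - o(1)$.
\end{enumerate}
\end{theorem}

These three results are proved in Appendices~\ref{app:gd}--\ref{app:sep}. In the overparameterized regime, the limit of the mean iterate over many epochs is typically the minimum-norm solution when it exists~\cite{LSR24}. Since Proposition~\ref{prop:gd} covers that solution, the advantage is one of early stopping.

\begin{remark}[Computing the mean] \label{rmk:compute}
The average of $N$ runs with independent orders has risk exactly $R(\bar{\bbeta}) + \big(R(\bbeta^{(B)}) - R(\bar{\bbeta})\big)/N$. Proposition~\ref{prop:one} therefore bounds the number of runs needed when $K\done(t) \leq n/2$. In general, $\bar{\bbeta}$ can be computed with $B2^{B-1}$ gradient steps by a recursion over subsets of the mini-batches. We do not claim an efficient way to compute it in the setting of Theorem~\ref{thm:sep}.
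\end{remark}

\subsection{Asymptotic analysis} \label{sec:formula}

When $d(t)$ is comparable to $n$, the remainder in Theorem~\ref{thm:main} is no longer negligible. For Gaussian features it can be evaluated. Let $r[s_0, \dots, s_k]$ denote the divided difference of $r$, and define weights and measures by
\[
    \omega_k := \frac{B^k(B-k)!}{B!}, \qquad
    \rho_0 := \sigma^2\delta_0 + \sum_i \lambda_i\beta_{*,i}^2\,\delta_{\lambda_i}, \qquad
    \rho := \frac1n\sum_i \lambda_i^2\,\delta_{\lambda_i}.
\]

\begin{theorem} \label{thm:formula}
Suppose that the features are Gaussian, and let $L \geq 1$. Assume either that~\eqref{eq:cond} holds, or that $t\lambda_1 \leq L$ and $d(t) \leq Ln$. Then
\[
    R(\bar{\bbeta}) = \norm{r(\Sigma)\bbeta_*}_\Sigma^2 + \sum_{k=1}^B \omega_k \int r[s_0, \dots, s_k]^2 \dd\rho_0(s_0)\dd\rho(s_1)\cdots\dd\rho(s_k) + O\Big(\frac{\sigma^2 + \cE(t)}{n}\Big),
\]
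where the implied constant depends only on $L$.
\end{theorem}

The proof is in Appendix~\ref{app:formula}. Since $d(t) \leq p$, the second case includes the proportional regime $p/n \to \gamma \in (0, \infty)$ with $t\lambda_1$ bounded. The number of mini-batches may be fixed or may grow at any rate.

\begin{example}[Isotropic features]
Let $\Sigma = \bI$ and $\gamma = p/n$, and let $J \sim \mathrm{Binomial}(B, \alpha)$. Since $r(z) = \E(1-z)^J$, the formula becomes
\[
    \norm{\bbeta_*}_2^2\sum_{k=0}^B \omega_k\gamma^k\,\mathbb{P}(J = k)^2 + \sigma^2\sum_{k=1}^B \omega_k\gamma^k\,\mathbb{P}(J \geq k)^2.
\]
For $B = 1$, this is the familiar expression $\norm{\bbeta_*}_2^2\big((1-\alpha)^2 + \gamma\alpha^2\big) + \sigma^2\gamma\alpha^2$ for one gradient step.
\end{example}

\section{Conclusion}

After one epoch, the mean iterate of random reshuffling behaves like gradient descent with the population covariance, over a time horizon that can be much longer than the one available to full-batch gradient descent. Its early stopped risk can be lower by a factor of nearly $n$, and for elliptical features it competes with the best vector in the span of a subsample.

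Our analysis uses the fact that the first epoch is affine in each mini-batch. It does not give the risk at later epochs or the limiting spectrum of $\bZ$. It would also be interesting to know whether the mean can be approximated efficiently when individual runs are unstable, and whether a similar advantage exists for non-linear models.

\appendix

\section*{Appendices}

\begin{itemize}
    \item Appendix~\ref{app:gauss} expresses the risk of the mean iterate through complex Gaussian matrices.
    \item Appendix~\ref{app:risk} uses this representation to prove Theorem~\ref{thm:main}, Corollary~\ref{cor:ratio} and Theorem~\ref{thm:formula}.
    \item Appendix~\ref{app:lower} proves the results on optimality and on the other sampling schemes.
\end{itemize}
Unmarked norms are Euclidean or operator norms, and $\norm{\cdot}_F$ is the Frobenius norm.

\section{A Gaussian representation of the risk} \label{app:gauss}

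\subsection{The Hoeffding decomposition}

Let $\theta := (\Sigma, \mathbf{0})$ and $\Delta_b := (\bW_b - \Sigma, \bxi_b)$. The $\Delta_b$ are i.i.d., centered and square integrable. Their two components are uncorrelated, because $\E[\eta_i \mid \bx_i] = 0$.

Put $\bu := \Sigma^{-1/2}\bx_1$. By diagonalizing the covariance of $\bu\bu^{\tran}$, we can choose finitely many real symmetric matrices $\bA_\mu$ with
\[
    \sum_\mu \bA_\mu \otimes \bA_\mu = \frac1n\E\big[(\bu\bu^{\tran} - \bI) \otimes (\bu\bu^{\tran} - \bI)\big].
\]
Let $g_\mu$ be independent standard complex Gaussians, so that $\E|g_\mu|^2 = 1$ and $\E g_\mu^2 = 0$. Set $\bH := \sum_\mu g_\mu\bA_\mu$, and let $\bzeta$ be $\sigma/\sqrt n$ times a vector of $p$ further such variables. We include the latter among the $g_\mu$, with $\bA_\mu = \mathbf{0}$. Then
\[
    G := (\Sigma^{1/2}\bH\Sigma^{1/2}, \Sigma^{1/2}\bzeta) = \sum_\mu g_\mu E_\mu
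\]
for real pairs $E_\mu$ that satisfy $\E[\Delta_b \otimes \Delta_b] = B\sum_\mu E_\mu \otimes E_\mu$.

Splitting into real and imaginary parts extends~\eqref{eq:kurt} to $\E|\ba^{\tran}\bu|^4 \leq K\norm{\ba}^4$ for complex $\ba$. By Cauchy--Schwarz,
\begin{equation} \label{eq:weak}
    \sum_\mu |\ba^{\tran}\bA_\mu\bv|^2 \leq \frac1n\E\big[|\ba^{\tran}\bu|^2|\bu^{\tran}\bv|^2\big] \leq \frac Kn\norm{\ba}^2\norm{\bv}^2, \qquad \ba, \bv \in \mathbb{C}^p.
\end{equation}
Finally, define the polynomial map
\[
    F(\bM, \bxi) := -r(\bM)\bbeta_* + q(\bM)\bxi, \qquad q(z) := \frac{1 - r(z)}{z}.
\]
This is the result of $B$ steps $\be \mapsto (\bI - \alpha\bM)\be + \alpha\bxi$ started from $-\bbeta_*$. Let $F_k(\Delta)$ be the part of $F(\theta + \Delta)$ that is homogeneous of degree $k$ in $\Delta$, and put $\bff_k := \Sigma^{1/2}F_k(G)$.

\begin{lemma} \label{lem:hoeffding}
We can write $\bar{\bbeta} - \bbeta_* = \sum_{k=0}^B U_k$, where the $U_k$ are orthogonal for the inner product $\E[U^{\tran}\Sigma U']$, and
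\[
    U_0 = -r(\Sigma)\bbeta_*, \qquad U_1 = F_1\Big(\bW - \Sigma, \frac1n\bX^{\tran}\boldeta\Big), \qquad \E\norm{U_k}_\Sigma^2 = \omega_k\,\E\norm{\bff_k}^2.
\]
Furthermore, $\omega_k \leq e^k$.
\end{lemma}

\begin{proof}
A step with mini-batch $b$ maps the error $\be$ to $(\bI - \alpha\bW_b)\be + \alpha\bxi_b$. For each order, the final error is therefore affine in each $\Delta_b$, and its average over orders is also symmetric in them. Hence there are symmetric $k$-linear maps $\Lambda_k$ such that
\[
    \bar{\bbeta} - \bbeta_* = \sum_{k=0}^B U_k, \qquad U_k := \sum_{b_1 < \dots < b_k} \Lambda_k(\Delta_{b_1}, \dots, \Delta_{b_k}).
\]
Setting all the $\Delta_b$ equal to $\Delta$ shows that $F_k(\Delta) = \binom Bk \Lambda_k(\Delta, \dots, \Delta)$. This identifies $U_0$ and $U_1$. Terms with different index sets are orthogonal, since some centered $\Delta_b$ occurs in only one of them.

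Let $\ell_k := \sum_{\mu_1, \dots, \mu_k}\norm{\Lambda_k(E_{\mu_1}, \dots, E_{\mu_k})}_\Sigma^2$. By independence, $\E\norm{U_k}_\Sigma^2 = \binom Bk B^k\ell_k$. By Wick's formula, $\E[g_{\mu_1}\cdots g_{\mu_k}\overline{g_{\nu_1}\cdots g_{\nu_k}}]$ is the number of permutations that carry $(\mu_j)$ to $(\nu_j)$. Thus $\E\norm{\bff_k}^2 = \binom Bk^2 k!\,\ell_k$, and the claimed identity follows. Lastly, $\omega_k = \prod_{j=0}^{k-1}\frac{B}{B-j} \leq \prod_{j=0}^{k-1}\frac{k}{k-j} = k^k/k! \leq e^k$.
\end{proof}

\subsection{A contour integral for each level}

We use a different contour for each $k$. Moving the contour away from the origin as $k$ grows damps the small eigenvalues, which will compensate for combinatorial factors later on.

\begin{lemma} \label{lem:contour}
For $1 \leq k \leq B$, there is a simple closed contour $\Gamma_k$ surrounding $[0, 1/\alpha]$ such that
\begin{equation} \label{eq:contour}
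    \frac{1}{2\pi}\oint_{\Gamma_k}|r(z)|\,|\mathrm{d}z| \leq \frac{2e^k}{t},
    \qquad
    |z - \lambda| \geq \frac{t\lambda + k}{2t} \quad \text{for } z \in \Gamma_k,\ \lambda \in [0, 1/\alpha].
\end{equation}
Moreover, with $\bD_z := \Sigma(z - \Sigma)^{-1}$ and $\bv_z := (z - \Sigma)^{-1}\Sigma^{1/2}\bbeta_*$, we have
\begin{equation} \label{eq:fk}
    \bff_k = -\frac{1}{2\pi i}\oint_{\Gamma_k} r(z)\,\bw_k(z)\dd z,
    \qquad
    \bw_j(z) := (\bD_z\bH)^{j-1}\bD_z\big(\bH\bv_z + \bzeta/z\big).
\end{equation}
\end{lemma}

\begin{proof}
Work in the variable $u = 1 - \alpha z$, and put $\kappa := 1 + k/B \leq 2$, so that $\kappa^B \leq e^k$. Let $\Gamma_k$ be the boundary of the convex hull of the disc $\{|u| \leq \kappa/2\}$ and the point $\kappa$. For $a \in [0,1]$, the hull contains the disc with center $a$ and radius $(\kappa - a)/2$. Taking $a = 1 - \alpha\lambda$ gives the second bound in~\eqref{eq:contour}.

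The boundary consists of an arc and two segments. The arc has length at most $\pi\kappa$, and $|u|^B \leq e^k2^{-B}$ on it. The segments are $u = \kappa(1 - ve^{\pm i\pi/6})$ for $0 \leq v \leq \sqrt3/2$. On them, $|u|^2 = \kappa^2(1 - \sqrt3v + v^2) \leq \kappa^2e^{-\sqrt3v/2}$. Therefore
\[
    \frac{1}{2\pi}\oint_{\Gamma_k}|r(z)|\,|\mathrm{d}z| \leq \frac{\kappa e^k}{2\pi\alpha}\Big(\frac{\pi}{2B} + \frac{8}{\sqrt3B}\Big) \leq \frac{2e^k}{t}.
\]

For $\bM$ close to $\Sigma$, the residue theorem gives
\[
    F(\bM, \bxi) = -\frac{1}{2\pi i}\oint_{\Gamma_k} r(z)(z - \bM)^{-1}(\bbeta_* + \bxi/z)\dd z.
\]
Expand the resolvent in powers of $\bM - \Sigma$ and collect the terms of total degree $k$ in $(\bM - \Sigma, \bxi)$. The result is an identity between polynomials, so it holds at $G$. Multiplying it by $\Sigma^{1/2}$ gives~\eqref{eq:fk}.
\end{proof}

For $z \in \Gamma_k$, the matrix $\bD_z$ is diagonal and~\eqref{eq:contour} implies
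\begin{equation} \label{eq:D}
    |(\bD_z)_{ii}| \leq \frac{2t\lambda_i}{t\lambda_i + k}, \qquad
    \norm{\bD_z} \leq 2, \qquad
    k\norm{\bD_z}^2 \leq t\lambda_1, \qquad
    \norm{\bD_z}_F^2 \leq 4d(t).
\end{equation}
The third bound uses $(t\lambda_i + k)^2 \geq 4kt\lambda_i$. We also have
\begin{equation} \label{eq:v}
    \norm{\bv_z}^2 \leq 4t^2\cE(t), \qquad |z|^{-2} \leq 4t^2.
\end{equation}

\subsection{Multiplication by the Gaussian matrix}

Let $\mathcal{H}_j$ be the space of $\mathbb{C}^p$-valued polynomials in the $g_\mu$, with no conjugates, that are homogeneous of degree $j$. Thus $\bw_j(z) \in \mathcal{H}_j$. Write $\partial_\mu = \partial/\partial g_\mu$. Distinct monomials are orthogonal and $\E|g_\mu^l|^2 = l!$. It follows that for scalar polynomials $f, f'$ and for $\bw \in \mathcal{H}_j$,
\begin{equation} \label{eq:fock}
    \E\big[\overline{g_\mu f'}\,f\big] = \E\big[\overline{f'}\,\partial_\mu f\big],
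    \qquad
    \sum_\mu\E\norm{\partial_\mu\bw}^2 = j\,\E\norm{\bw}^2.
\end{equation}
In the next lemma, $\bw$ and $\bH$ depend on the same Gaussian variables.

\begin{lemma} \label{lem:mult}
Let $j \geq 1$ and $\bw \in \mathcal{H}_j$.
\begin{enumerate}[(i)]
    \item For every deterministic matrix $\bM$, $\ \E\norm{\bM\bH\bw}^2 \leq (j+1)\frac Kn\norm{\bM}_F^2\,\E\norm{\bw}^2$.
    \item For every coordinate projector $\bP$ of rank $h$, $\ \E\norm{\bP\bH\bP\bw}^2 \leq C\frac Kn(h + j)\,\E\norm{\bw}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\ba := \bM\bH\bw = \sum_\mu g_\mu\bM\bA_\mu\bw \in \mathcal{H}_{j+1}$. By~\eqref{eq:fock} and Cauchy--Schwarz,
\[
    \E\norm{\ba}^2 = \sum_\mu\E\big[(\bM\bA_\mu\bw)^*\partial_\mu\ba\big] \leq \Big(\sum_\mu\E\norm{\bM\bA_\mu\bw}^2\Big)^{1/2}\big((j+1)\E\norm{\ba}^2\big)^{1/2}.
\]
Applying~\eqref{eq:weak} to each row of $\bM$ gives $\sum_\mu\norm{\bM\bA_\mu\bw}^2 \leq \frac Kn\norm{\bM}_F^2\norm{\bw}^2$, and the claim follows.

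(ii) For fixed unit vectors $\ba, \bv$, the variable $\ba^*\bH\bv$ is a complex Gaussian with variance at most $K/n$, by~\eqref{eq:weak}. Hence $\mathbb{P}(|\ba^*\bH\bv|^2 > sK/n) \leq e^{-s}$. The unit sphere of $\mathbb{C}^h$ has a $1/4$-net with at most $9^{2h}$ points, and $\norm{\bP\bH\bP}$ is at most twice the maximum of $|\ba^*\bH\bv|$ over pairs from the net. Since $9^{4h} \leq e^{9h}$, a union bound gives
\[
    \mathbb{P}\Big(\norm{\bP\bH\bP}^2 > \frac{4K}{n}(9h + s)\Big) \leq e^{-s}, \qquad s \geq 0.
\]
So the $L^{j+1}$ norm of $\norm{\bP\bH\bP}^2$ is at most $\frac{4K}{n}(9h + j + 1)$.

Gaussian hypercontractivity~\cite[Chapter~5]{Jan97} states that $\norm{f}_{L^s} \leq (s-1)^{j/2}\norm{f}_{L^2}$ for $s \geq 2$ and every real polynomial $f$ of degree at most $j$ in Gaussian variables. Apply it with $s = 2 + 2/j$ to the real and imaginary parts of the coordinates of $\bw$. By Minkowski's inequality, the $L^{1+1/j}$ norm of $\norm{\bw}^2$ is at most $(1 + 2/j)^j\,\E\norm{\bw}^2 \leq e^2\,\E\norm{\bw}^2$. H\"older's inequality completes the proof.
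\end{proof}

\section{Technical proofs for the generalization error} \label{app:risk}

Throughout this appendix, $d := d(t)$ and $\cE := \cE(t)$.

\subsection{Proof of Theorem~\ref{thm:main}} \label{app:main}

In Lemma~\ref{lem:hoeffding}, $U_1$ is the sum of $U_1' := F_1(\bW - \Sigma, \mathbf{0})$ and $U_1'' := \frac1n q(\Sigma)\bX^{\tran}\boldeta$. These two terms are orthogonal to each other, since $\E[\boldeta \mid \bX] = \mathbf{0}$. Each is a sum of centered functions of one mini-batch, so each is also orthogonal to every $U_k$ with $k \neq 1$. As $\bbeta^\circ - \bbeta_* = U_0 + U_1''$, we obtain the first claim, together with
\begin{equation} \label{eq:remainder}
    \E\norm{\bar{\bbeta} - \bbeta^\circ}_\Sigma^2 = \E\norm{U_1'}_\Sigma^2 + \sum_{k=2}^B\omega_k\,\E\norm{\bff_k}^2.
\end{equation}

Fix $1 \leq k \leq B$ and $z \in \Gamma_k$, and write $\bD = \bD_z$. Let $\bP$ project onto the coordinates with $t\lambda_i \geq 1$, let $h \leq d$ be its rank, and let $\bQ := \bI - \bP$. By~\eqref{eq:D},
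\[
    \norm{\bP\bD}_F^2 \leq 4d, \qquad \norm{\bQ\bD}_F^2 \leq 4d/k^2.
\]
Lemma~\ref{lem:mult}(i) loses a factor of up to $k$ at each step, while a step into the range of $\bQ$ gains a factor $k^2$. To balance the two, we use the weighted squared norm
\[
    \mathcal{N}(\bw) := \E\norm{\bP\bw}^2 + k\,\E\norm{\bQ\bw}^2 \geq \E\norm{\bw}^2.
\]
Let $\bw \in \mathcal{H}_j$ with $1 \leq j \leq k-1$. Lemma~\ref{lem:mult}(i) gives
\begin{align*}
    k\,\E\norm{\bQ\bD\bH\bw}^2 &\leq k^2\,\frac Kn\,\frac{4d}{k^2}\,\E\norm{\bw}^2 \leq \frac{4Kd}{n}\mathcal{N}(\bw), \\
    \E\norm{\bP\bD\bH\bQ\bw}^2 &\leq k\,\frac Kn\,4d\,\E\norm{\bQ\bw}^2 \leq \frac{4Kd}{n}\mathcal{N}(\bw).
\end{align*}
The remaining block vanishes if $h = 0$. Otherwise $d \geq 1$, and~\eqref{eq:D} gives $k\norm{\bD}^2 \leq \min\{4kd, t\lambda_1\}$. Since $\bP$ and $\bD$ commute, Lemma~\ref{lem:mult}(ii) yields
\[
    \E\norm{\bP\bD\bH\bP\bw}^2 \leq C\frac Kn\norm{\bD}^2(h + k)\,\mathcal{N}(\bw) \leq C\frac Kn\big(d + \min\{kd, t\lambda_1\}\big)\mathcal{N}(\bw).
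\]
Combining the three bounds, we find an absolute constant $C_1$ such that
\begin{equation} \label{eq:step}
    \mathcal{N}(\bD\bH\bw) \leq \varepsilon_k\,\mathcal{N}(\bw), \qquad \varepsilon_k := C_1\frac Kn\big(d + \min\{kd, t\lambda_1\}\big).
\end{equation}

By~\eqref{eq:weak} and~\eqref{eq:v}, each coordinate of $\bH\bv_z + \bzeta/z$ has second moment at most $4t^2(K\cE + \sigma^2)/n$. Since $\bD$ is diagonal and $\norm{\bP\bD}_F^2 + k\norm{\bQ\bD}_F^2 \leq 8d$, it follows that $\mathcal{N}(\bw_1(z)) \leq 32t^2(K\cE + \sigma^2)d/n$. Now apply~\eqref{eq:step} $k - 1$ times, and use Minkowski's inequality in~\eqref{eq:fk} together with~\eqref{eq:contour}. This gives
\begin{equation} \label{eq:level}
    \E\norm{\bff_k}^2 \leq 128\,e^{2k}\,\varepsilon_k^{k-1}\,(K\cE + \sigma^2)\frac dn.
\end{equation}

The case $k = 1$, applied with $\sigma = 0$, shows that $\E\norm{U_1'}_\Sigma^2 \leq CK\cE d/n$. If $c \leq 1/(2e^3C_1)$, then~\eqref{eq:cond} implies $e^3\varepsilon_k \leq 1/2$ for every $k$. We also have $\varepsilon_k \leq 2C_1kKd/n$. We use the second bound for one factor $\varepsilon_k$ in~\eqref{eq:level}, and the first bound for the other $k - 2$. As $\omega_k \leq e^k$,
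\[
    \sum_{k=2}^B\omega_k\,\E\norm{\bff_k}^2 \leq C(K\cE + \sigma^2)\frac dn\cdot\frac{Kd}{n}\sum_{k \geq 2}k\,2^{-(k-2)} \leq C\frac{Kd}{n}\Big(\cE + \frac{\sigma^2d}{n}\Big),
\]
where the last step uses $Kd/n \leq c$. Substituting into~\eqref{eq:remainder} proves~\eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:ratio}}

One implication follows from $R(\bar{\bbeta}) \geq R^\circ$. Suppose that $R^\circ \to 0$. Then $d/n \to 0$ by~\eqref{eq:oracle_bounds}, so~\eqref{eq:cond} holds eventually, and
\[
    0 \leq \frac{R(\bar{\bbeta})}{R^\circ} - 1 \leq CK\Big(\frac{\cE}{\sigma^2} + \frac dn\Big).
\]
Since $\alpha\lambda_1 \leq 1/2$, we have $r(\lambda_i) \geq e^{-2t\lambda_i}$. Separating the eigenvalues according to whether $t\lambda_i \leq L$ gives $\cE \leq e^{4L}R^\circ + \norm{\bbeta_*}_\Sigma^2/L^2$ for every $L > 0$. Hence $\cE \to 0$. \qed

\subsection{Proof of Theorem~\ref{thm:formula}} \label{app:formula}

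For Gaussian features, Lemma~\ref{lem:mult} can be sharpened to an approximate identity.

\begin{lemma} \label{lem:exchange}
Suppose that the features are Gaussian. For $j \geq 0$, $\bw, \bw' \in \mathcal{H}_j$ and a deterministic matrix $\bM$,
\[
    \Big|\E\big[(\bH\bw')^*\bM\bH\bw\big] - \frac{\Tr\bM}{n}\E[\bw'^*\bw]\Big| \leq \frac{2j+1}{n}\norm{\bM}\big(\E\norm{\bw}^2\,\E\norm{\bw'}^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Here $\sum_\mu(\bA_\mu)_{il}(\bA_\mu)_{i'l'} = (\delta_{ii'}\delta_{ll'} + \delta_{il'}\delta_{li'})/n$. Consequently,
\[
    \sum_\mu\bA_\mu\bM\bA_\mu = \frac{(\Tr\bM)\bI + \bM^{\tran}}{n},
    \qquad
    \Big\lVert\sum_\mu x_\mu\bA_\mu\Big\rVert_F^2 \leq \frac2n\sum_\mu|x_\mu|^2 \quad (x_\mu \in \mathbb{C}).
\]
Using the first identity in~\eqref{eq:fock} twice, we get
\[
    \E\big[(\bH\bw')^*\bM\bH\bw\big] = \sum_\mu\E\big[\bw'^*\bA_\mu\bM\bA_\mu\bw\big] + \sum_{\mu,\nu}\E\big[(\partial_\nu\bw')^*\bA_\mu\bM\bA_\nu\,\partial_\mu\bw\big].
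\]
The first sum gives the main term, plus an error from $\bM^{\tran}/n$. The second sum is the expectation of $\sum_{i,l,l',s}V_{ils}\,\bM_{ll'}\,V'_{il's}$, where
\[
    V_{ils} := \sum_\mu(\bA_\mu)_{il}\,(\partial_\mu\bw)_s, \qquad V'_{ils} := \sum_\nu(\bA_\nu)_{ls}\,\overline{(\partial_\nu\bw')_i}.
\]
This expression is at most $\norm{\bM}\norm{V}_F\norm{V'}_F$ in absolute value. By~\eqref{eq:fock},
\[
    \E\norm{V}_F^2 \leq \frac2n\sum_\mu\E\norm{\partial_\mu\bw}^2 = \frac{2j}{n}\E\norm{\bw}^2,
\]
and likewise for $V'$. The claim follows from Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Fix $1 \leq k \leq B$. For $z, z' \in \Gamma_k$, put $\Psi_j(z,z') := \E[\bw_j(z')^*\bw_j(z)]$ for $j \geq 1$, and
\[
    \Psi_0(z,z') := \int\frac{\mathrm{d}\rho_0(s)}{(z-s)(\bar z' - s)} = \bv_{z'}^*\bv_z + \frac{\sigma^2}{z\bar z'},
    \qquad
    \Phi(z,z') := \int\frac{\mathrm{d}\rho(s)}{(z-s)(\bar z' - s)} = \frac{\Tr(\bD_{z'}^*\bD_z)}{n}.
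\]
Let $a_j := \sup_z\Psi_j(z,z)$, so that $a_0 \leq 4t^2(\cE + \sigma^2)$ by~\eqref{eq:v}. Lemma~\ref{lem:exchange} with $\bM = \bD_{z'}^*\bD_z$ gives
\[
    |\Psi_{j+1} - \Phi\Psi_j| \leq \frac{2k}{n}\sup_z\norm{\bD_z}^2\,a_j, \qquad 0 \leq j \leq k-1.
\]
For $j = 0$, the lemma is applied to the constant vectors $\bv_z$ and $\bv_{z'}$, and the independent vector $\bzeta$ contributes exactly $\Phi\sigma^2/(z\bar z')$.

Set $\chi_k := \big(\sup_z\norm{\bD_z}_F^2 + 2k\sup_z\norm{\bD_z}^2\big)/n$. Then $|\Phi| \leq \chi_k$, and $a_j \leq \chi_k^ja_0$ by induction. Telescoping and using $\norm{\bD_z} \leq 2$, we obtain
\[
    |\Psi_k - \Phi^k\Psi_0| \leq \frac{8k^2}{n}\chi_k^{k-1}a_0.
\]
By~\eqref{eq:fk}, $\E\norm{\bff_k}^2 = (2\pi)^{-2}\oint\oint r(z)\overline{r(z')}\,\Psi_k(z,z')\dd z\,\overline{\mathrm{d}z'}$. Recall that
\[
    r[s_0, \dots, s_k] = \frac{1}{2\pi i}\oint_{\Gamma_k}\frac{r(z)\dd z}{(z - s_0)\cdots(z - s_k)}.
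\]
Replacing $\Psi_k$ by $\Phi^k\Psi_0$ therefore produces the $k$th integral in the theorem. By Lemma~\ref{lem:hoeffding} and~\eqref{eq:contour}, the total error is at most
\[
    128\,\frac{\cE + \sigma^2}{n}\sum_{k=1}^B k^2e^{3k}\chi_k^{k-1}.
\]
If~\eqref{eq:cond} holds, then~\eqref{eq:D} gives $\chi_k \leq (4d + 2t\lambda_1)/n \leq 4c$, and we may assume that $c \leq 1/(8e^3)$. In the other case, $t^2\Tr\Sigma^2 \leq L^2d \leq L^3n$ and $|(\bD_z)_{ii}| \leq 2t\lambda_i/k$. Since $k \leq n$, this gives $\chi_k \leq 12L^3/k^2$. In both cases the sum is bounded in terms of $L$ alone.
\end{proof}

\section{Technical proofs for optimality and the comparisons} \label{app:lower}

One lemma controls both the span of the data and the spectral estimators. We will apply it with covariance $\Sigma^2$ for the former and $\Sigma$ for the latter, which accounts for the difference between $d$ and $\dgd$.

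\begin{lemma} \label{lem:proj}
Let $\bP$ be the orthogonal projector onto the span of $m$ independent centered Gaussian vectors with covariance $\operatorname{diag}(\ell_1, \dots, \ell_p) \succ \mathbf{0}$. If $\sum_j\min\{1, s\ell_j\} \geq 2m+2$, then $\E\bP$ is diagonal and $\E\bP_{ii} \leq s\ell_i/(1 + s\ell_i)$ for every $i$.
\end{lemma}

\begin{proof}
Invariance under sign changes of the coordinates shows that $\E\bP$ is diagonal. The $m \times p$ matrix with the given vectors as rows has columns $\sqrt{\ell_j}\,\bz_j$, where the $\bz_j \in \mathbb{R}^m$ are independent standard Gaussians. Since $p \geq 2m+2$, the matrix $\bM_i := \sum_{j \neq i}\ell_j\bz_j\bz_j^{\tran}$ is almost surely invertible. By the Sherman--Morrison formula,
\[
    \bP_{ii} = \frac{\ell_iQ_i}{1 + \ell_iQ_i}, \qquad Q_i := \bz_i^{\tran}\bM_i^{-1}\bz_i.
\]
By concavity, it suffices to show that $\E Q_i = \E\Tr\bM_i^{-1}$ is at most $s$.

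Choose $0 \leq a_j \leq \min\{1, s\ell_j\}$, for $j \neq i$, with sum $2m+1$. Then $s\bM_i \succeq \sum_{j \neq i}a_j\bz_j\bz_j^{\tran}$. The vector $(a_j)$ is a convex combination of indicators of sets of size $2m+1$. For each such set $S$, the mean of the inverse Wishart distribution gives
\[
    \E\Tr\Big(\sum_{j \in S}\bz_j\bz_j^{\tran}\Big)^{-1} = \frac{m}{(2m+1) - m - 1} = 1.
\]
The trace of the inverse is convex and decreasing on positive definite matrices, so $\E\Tr(s\bM_i)^{-1} \leq 1$.
\end{proof}

The scalars $\varsigma_i$ do not change a span, so the lemma also applies to elliptical vectors.

\subsection{Proof of Theorem~\ref{thm:opt}} \label{app:opt}

(i) The choice of $t$ ensures that $\alpha\lambda_1 \leq 1$ and that~\eqref{eq:cond} holds. By Theorem~\ref{thm:main} and~\eqref{eq:oracle_bounds},
\[
    R(\bar{\bbeta}) \leq \Big(1 + \frac{CKm}{n}\Big)\Big(\cE(t) + \frac{(2m+2)\sigma^2}{n}\Big).
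\]
If $t = T$, then $\cE(t) \leq \norm{\bbeta_*}_2^2/(4T)$. Otherwise $d(t) = 2m+2$, by continuity. Let $\bP$ project onto the span of $\Sigma^{1/2}\bx_1, \dots, \Sigma^{1/2}\bx_m$. Lemma~\ref{lem:proj} applies with $\ell_j = \lambda_j^2$ and $s = t^2$, and gives
\[
    \cA(m) = \E\norm{(\bI - \bP)\Sigma^{1/2}\bbeta_*}^2 = \sum_i\lambda_i\beta_{*,i}^2(1 - \E\bP_{ii}) \geq \sum_i\frac{\lambda_i\beta_{*,i}^2}{1 + t^2\lambda_i^2} \geq \cE(t).
\]

(ii) Let $(\bX, \by)$ now consist of $m$ samples, and let $\bO$ be an independent Haar orthogonal matrix. The risk of an estimator $\widehat{\bbeta}$, averaged over the rotated problems, equals $R(\widetilde{\bbeta})$ for $\widetilde{\bbeta} := \bO^{\tran}\widehat{\bbeta}(\bX\bO^{\tran}, \by)$. We may assume that this is finite.

Given $(\bX, \by)$, let $\mathbf{J}$ act as $\bI$ on the row space of $\bX$ and as $-\bI$ on its orthogonal complement. Replacing $\bO$ by $\bO\mathbf{J}$ preserves its distribution and leaves $\bX\bO^{\tran}$ unchanged. Hence $\E[\widetilde{\bbeta} \mid \bX, \by]$ is fixed by $\mathbf{J}$, so it lies in the row space. Jensen's inequality gives $R(\widetilde{\bbeta}) \geq \cA(m)$, and some rotation has risk at least this average. \qed

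\subsection{Proof of Proposition~\ref{prop:gd}} \label{app:gd}

We have $\E[\widehat{\bbeta} \mid \bX] = \varphi(\bW)\bbeta_*$ and $\mathbf{0} \preceq \varphi(\bW) \preceq 2\bP$, where $\bP$ projects onto the row space of $\bX$. Changing the signs of columns of $\bX$ preserves both its distribution and $\bX\bX^{\tran}$, so $\E\varphi(\bW)$ is diagonal. By Lemma~\ref{lem:proj} with $m = n$ and $\ell_j = \lambda_j$, its $i$th entry is at most $2s\lambda_i$. The bound now follows from Jensen's inequality, $R(\widehat{\bbeta}) \geq \norm{(\bI - \E\varphi(\bW))\bbeta_*}_\Sigma^2$.

When mini-batches are sampled with replacement, the conditional mean of each step is a full-batch step. Since the steps are affine, the mean of the iterate given the data is the full-batch iterate. A further application of Jensen's inequality gives the last claim. \qed

\subsection{Proof of Proposition~\ref{prop:one}} \label{app:one}

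As the mini-batches are i.i.d., we may take $\tau$ to be the identity. The errors $\be_j := \bbeta^{(j)} - \bbeta_*$ satisfy
\begin{equation} \label{eq:martingale}
    \be_j = (\bI - \alpha\Sigma)\be_{j-1} + \alpha\bpsi_j, \qquad \bpsi_j := \bxi_j - (\bW_j - \Sigma)\be_{j-1},
\end{equation}
and the $\bpsi_j$ are martingale differences. Writing $R_j := \E\norm{\be_j}_\Sigma^2$, we therefore have
\[
    R_j = \norm{(\bI - \alpha\Sigma)^j\bbeta_*}_\Sigma^2 + \alpha^2\sum_{l=1}^j\Tr\big(\Sigma(\bI - \alpha\Sigma)^{2(j-l)}\,\E[\bpsi_l\bpsi_l^{\tran}]\big).
\]
By~\eqref{eq:kurt} and Cauchy--Schwarz, $\frac Bn\sigma^2\Sigma \preceq \E[\bpsi_l\bpsi_l^{\tran}] \preceq \frac Bn(\sigma^2 + KR_{l-1})\Sigma$. Moreover,
\[
    \frac25\min\Big\{B, \frac{1}{\alpha\lambda_i}\Big\} \leq \frac{1 - e^{-2t\lambda_i}}{2\alpha\lambda_i} \leq \sum_{l=0}^{B-1}(1 - \alpha\lambda_i)^{2l} \leq \min\Big\{B, \frac{1}{\alpha\lambda_i}\Big\},
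\]
and $\alpha^2B\sum_i\lambda_i^2\min\{B, 1/(\alpha\lambda_i)\} = \done(t)$. This proves the lower bound. With $R_{\max} := \max_{j \leq B}R_j$, it also shows that the second term of $R_j$ is at most $(\sigma^2 + KR_{\max})\done(t)/n$. If $K\done(t) \leq n/2$, then taking the maximum over $j$ gives $\sigma^2 + KR_{\max} \leq 2(\sigma^2 + K\norm{\bbeta_*}_\Sigma^2)$. This proves the upper b. \qed

\subsection{Proof of Theorem~\ref{thm:sep}} \label{app:sep}

Let $n$ be large, $h := \lceil\log^4n\rceil$ and $\lambda := \sqrt h/n$. Let $\Sigma$ have $h$ eigenvalues equal to $1$, one eigenvalue equal to $\lambda$, and $hn^2$ eigenvalues equal to $n^{-2}$. Let $\bbeta_*$ have coordinate $h+1$ equal to $\lambda^{-1/2}$ and all other coordinates zero.

(i) Take $B = n$ and $t = (\log n)/\lambda \leq n/\log n$. Then $\alpha \leq 1$ and $d(t) \leq h + 1 + ht^2/n^2 \leq 2h+1$, so~\eqref{eq:cond} holds. The bias term of $R^\circ$ is at most $e^{-2t\lambda} = n^{-2}$, and $\cE(t) \leq 1$. Theorem~\ref{thm:main} gives $R(\bar{\bbeta}) = O(h/n)$.

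(ii) Take $s = (2n+2)/h \leq n^2$. The smallest eigenvalues alone give $\dgd(s) \geq 2n+2$, while $s\lambda \leq 4/\sqrt h$. Proposition~\ref{prop:gd} bounds the risk below by $(1 - 8/\sqrt h)_+^2$.

(iii) Let $\widehat{\bbeta} := \sum_j\pi_j\bbeta^{(j)}$ and $\phi_j := \sqrt\lambda\,\E\beta^{(j)}_{h+1} = 1 - (1 - \alpha\lambda)^j \leq j\alpha\lambda$. By Jensen's inequality,
\begin{equation} \label{eq:signal}
    R(\widehat{\bbeta}) \geq \Big(1 - \sum_j\pi_j\phi_j\Big)^2.
\end{equation}
If $th \leq 4n$, then every $\phi_j$ is at most $t\lambda \leq 4/\sqrt h$, and we are done.

Suppose that $th > 4n$. Let $\bP$ project onto the first $h$ coordinates. In the notation of~\eqref{eq:martingale}, put $Y_j := \E\norm{\bP\be_j}^2$ and $V_j := \alpha^2\E\norm{\bP\bpsi_j}^2$, so that $Y_0 = 0$ and $Y_j = (1-\alpha)^2Y_{j-1} + V_j$. For Gaussian $\bx$ and fixed $\be$, the covariance of $\bx\bx^{\tran}\be$ is $\norm{\be}_\Sigma^2\Sigma + \Sigma\be\be^{\tran}\Sigma$. Hence
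\[
    V_j \geq \frac{\alpha^2Bh}{n}(1 + Y_{j-1}) \geq 4\alpha(1 + Y_{j-1}).
\]
It follows that $1 + Y_j \geq (1 + 2\alpha)(1 + Y_{j-1})$. Since $1 + 2\alpha \geq e^\alpha$ on $[0,1]$, we conclude that $V_j \geq 4\alpha e^{\alpha(j-1)}$.

Put $u_j := \sum_{l \geq j}\pi_l(1-\alpha)^{l-j}$. By~\eqref{eq:martingale}, $\bP(\widehat{\bbeta} - \bbeta_*) = \alpha\sum_{j=1}^Bu_j\bP\bpsi_j$, and so $R(\widehat{\bbeta}) \geq \sum_{j=1}^Bu_j^2V_j$. We may assume that this sum is at most one. Using $\pi_j = u_j - (1-\alpha)u_{j+1}$ and then Cauchy--Schwarz,
\begin{align*}
    \sum_j\pi_j\phi_j = \sum_{j=1}^Bu_j\big(\phi_j - (1-\alpha)\phi_{j-1}\big)
    &\leq \lambda\sum_{j=1}^Bu_j\,\alpha\big(1 + \alpha(j-1)\big) \\
    &\leq \frac\lambda2\Big(\sum_{l \geq 0}\alpha(1 + \alpha l)^2e^{-\alpha l}\Big)^{1/2} \leq C\lambda.
\end{align*}
Since $\lambda \to 0$, the claim follows from~\eqref{eq:signal}. \qed

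\end{document}
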